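# The Exact Approximation Threshold for Multi-Agent Online Submodular Coordination: Beyond $1-c/e$ with Less Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Many tasks in sensing, robotics and control require a team of agents to maximize a changing submodular utility while communicating only with their neighbors. For objectives of curvature $c$, the MA-OSMA and MA-OSEA algorithms attain the approximation ratio $\frac{1-e^{-c}}{c}$, and the later MA-SPL algorithm attains $1-\frac ce$. All three have dynamic regret $\widetilde O\big(\sqrt{C_TT/(1-\beta)}\big)$, where $C_T$ measures the movement of the maximizers and $1-\beta$ is the spectral gap of the network. We show that $1-\frac ce$ is optimal only in the limit of infinitely many actions per agent. If every agent has at most $K$ actions, the exact threshold is

$$1-c\Big(1-\frac1K\Big)^K .$$

Our algorithm, **MA-OUMA**, attains this ratio with dynamic regret $\widetilde O\big(\sqrt{DN(N+C_T)T}\big)$ for $N$ agents on a graph of diameter $D$. This improves the network factor from $(1-\beta)^{-1/2}$ to $\widetilde O\big((1-\beta)^{-1/4}\big)$. The algorithm is projection-free, needs neither $c$ nor $C_T$, and reduces the traffic on each link by a factor of order $D$. Conversely, exceeding the ratio by any constant requires exponentially many queries or rounds, even for a centralized learner facing a fixed objective. To our knowledge, the threshold is new for $0<c<1$ even in the offline setting.

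## 1 Introduction

In multi-target tracking, area monitoring and task assignment, each member of a team repeatedly picks one action from a short list, such as a heading and a speed. The utility of the team has diminishing returns, changes over time, and is revealed only after the choices are made. This is the multi-agent online submodular maximization (MA-OSM) problem. Xu et al. (2023) obtained the ratio $\frac1{1+c}$ for it on a complete communication graph. Zhang et al. (2025a) obtained $\frac{1-e^{-c}}c$ on every connected graph. Zhang et al. (2025b) raised the ratio to $1-\frac ce$, which is the best guarantee we know of.

These results leave two gaps. **i) The ratio ignores the size of the action sets.** The $1-\frac ce$ hardness of Sviridenko et al. (2017) does not bound the number of alternatives available for each choice, whereas an agent often has only a few. **ii) Consensus is costly.** The algorithms of Zhang et al. (2025a) and MA-SPL send a full probability vector over every link in every round, and they still lose a factor $(1-\beta)^{-1/2}$ in the regret. We therefore ask:

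> *What is the best approximation ratio for MA-OSM with curvature $c$ and $K$ actions per agent, and can it be reached on a sparse network with lower regret and less communication?*

We determine this ratio for every $c$ and $K$, and we answer the second question positively.

The known route to $1-\frac ce$ writes $f=g+\ell$ with $\ell$ linear, and secures $(1-\frac1e)g(O)+\ell(O)$ against a comparator $O$. One might hope to improve the coefficient of $g$ when $K$ is small. We prove that this is impossible even for $K=2$ (Theorem 5), so some of the linear part has to be given up. Our agents do so by mixing their learned policies with a constant amount of the uniform distribution. They score actions along a curved path that ends at the mixed policy, in place of the usual ray from the origin. A scalar inequality then balances the linear and nonlinear parts separately for each action. Finally, the agents announce their policies in advance, which removes all consensus error.

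Our contributions are as follows.

- We prove a linearization inequality for the multi-linear extension with coefficient $1-c(1-1/K)^K$ (Theorem 2). Its linear scores can be estimated with one local marginal query per action.
- We give an algorithm that attains this coefficient with regret $O\big(\sqrt{DN(N+C_T)T\log(KT)}\big)$ against adaptive environments (Theorem 3). It needs no knowledge of the curvature or of $C_T$, and it also runs on directed networks.
- We prove a matching lower bound on query complexity for every $c$ and $K$ (Theorem 4).

| Method | Ratio | Graph | Dynamic regret | Works without knowing $c$ | Numbers sent per link |
|---|---|---|---|---|---|
| OSG (Xu et al., 2023) | $\frac1{1+c}$ | complete | $\widetilde O(\sqrt{C_TT})$ | yes | – |
| MA-OSMA, MA-OSEA (Zhang et al., 2025a) | $\frac{1-e^{-c}}c$ | connected | $\widetilde O\big(\sqrt{\frac{C_TT}{1-\beta}}\big)$ | no | $O(nT)$ |
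| MA-SPL (Zhang et al., 2025b) | $1-\frac ce$ | connected | $O\big(\sqrt{\frac{C_TT}{1-\beta}}\big)$ | yes | $O(nT)$ |
| **MA-OUMA** (Theorem 3) | $1-c(1-\frac1K)^K$ | connected | $\widetilde O(\sqrt{DC_TT})$ | yes | $O(nT/D)$ |

*Table 1. Here $n$ is the total number of actions. The regret column suppresses the dependence on the numbers of agents and actions, and takes $C_T\ge1$. The diameter always satisfies $D=O(\log N/\sqrt{1-\beta})$.*

**Related Work.** Curvature was introduced by Conforti and Cornuéjols (1984). Sviridenko et al. (2017) obtained $1-\frac ce-\epsilon$ offline through the decomposition $f=g+\ell$, which we also use. Harvey et al. (2020) gave a centralized online version. Recent distributed online algorithms treat bandit feedback at ratio $1-\frac1e$ (Du et al., 2026) and predictions at ratio $\frac1{1+c}$ (Sharma et al., 2026).

The offline case $c=1$ of our threshold is known. The measured continuous greedy algorithm of Feldman et al. (2011) reaches $1-(1-1/K)^K$, and matching lower bounds are due to Mirrokni et al. (2008) and Vondrák (2013). Our path solves the differential equation of that algorithm backward from its endpoint, and our hard instance is a variant of these lower-bound constructions. Filmus et al. (2024) mix an LP solution for maximum coverage with the uniform solution. At $c=1$ our mixing weight is theirs, and Theorem 1 extends their scalar inequality to every curvature. Scoring actions by an integral of gradients comes from non-oblivious search (Filmus and Ward, 2014; Zhang et al., 2022).

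The online components are standard. We use fixed share (Herbster and Warmuth, 1998) with aggregated learning rates, as in Matsuoka et al. (2021). We handle delay by interleaving learners (Weinberger and Ordentlich, 2002), and we update in blocks, as Wan et al. (2024) do in decentralized convex optimization.

## 2 Preliminaries and Problem Formulation

**Notations.** We write $z^+=\max\{z,0\}$, $f(a)=f(\{a\})$ and $f(a\mid S)=f(S\cup\{a\})-f(S)$. The set of probability distributions on a finite set $U$ is $\Delta(U)$. For an integer $K\ge2$ and $c\in[0,1]$, put

$$\kappa=\kappa_K=(1-1/K)^K,\qquad \alpha_c=1-c\kappa .$$

The numbers $\kappa_K$ increase from $\kappa_2=1/4$ to the limit $1/e$.

**Submodularity and curvature.** Every objective $f:2^{\mathcal V}\to\mathbb R_+$ in this paper has $f(\emptyset)=0$ and is monotone and submodular. That is, $f(a\mid S)\ge f(a\mid S')\ge0$ whenever $S\subseteq S'$ and $a\notin S'$. The curvature $c(f)$ is the least $c\in[0,1]$ such that $f(a\mid\mathcal V\setminus\{a\})\ge(1-c)f(a)$ for all $a$.

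### 2.1 Problem Formulation

We use the model of Zhang et al. (2025a). There are $N$ agents on a connected graph of diameter $D$. Agent $i$ owns a nonempty set $\mathcal V_i$ of at most $K$ actions. These sets are disjoint and known to all agents, and their union $\mathcal V$ has $n$ elements. A set is *feasible* if it contains at most one action of each agent.

In round $t=1,\dots,T$, each agent $i$ plays some $a_{t,i}\in\mathcal V_i$. The team earns $f_t(\mathcal A_t)$, where $\mathcal A_t=\{a_{t,1},\dots,a_{t,N}\}$. Agent $i$ may then query $f_t(a\mid S)$ for $a\in\mathcal V_i$ and $S\subseteq\mathcal V$. It may also send one message per round to each neighbor.

For feasible comparators $O_1,\dots,O_T$, define

$$\mathbf{Reg}_\alpha(T)=\alpha\sum_{t=1}^Tf_t(O_t)-\sum_{t=1}^Tf_t(\mathcal A_t),\qquad C_T=\sum_{t=1}^{T-1}|O_{t+1}\,\triangle\, O_t| .$$

Taking $O_t$ to be a feasible maximizer of $f_t$ gives the dynamic regret of the earlier work. The pair $(f_t,O_t)$ may depend on everything that happened before round $t$, but not on the random choices made in round $t$.

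## 3 Multi-linear Extension under Uniform Mixing

For $\mathbf x\in[0,1]^{\mathcal V}$, the notation $R\sim\mathbf x$ means that $R$ contains each action $a$ independently with probability $x_a$. The multi-linear extension of $f$ is $F(\mathbf x)=\mathbb E_{R\sim\mathbf x}f(R)$.

A *policy* is a vector in $\mathcal P=\prod_i\Delta(\mathcal V_i)$. If the agents sample independently from $\mathbf x\in\mathcal P$, their expected utility is at least $F(\mathbf x)$ (Lemma 1 in Appendix D). It therefore suffices to bound $F$ from below.

### 3.1 Choosing the mixing weight

Define

$$\sigma_c=\frac{1-c+c\kappa\ln(1/\kappa)}{1-c+c\kappa K/(K-1)} . \tag{1}$$

Since $0<\ln(1/\kappa)=K\ln\big(1+\frac1{K-1}\big)<\frac K{K-1}$, we have $\sigma_0=1$ and $0<\sigma_c<1$ for $c>0$. This weight is chosen to make the following inequality hold.

**Theorem 1** (Proof in Appendix B). *Let $c\in[0,1]$, $p\in(0,1]$ and $\sigma_cp+\frac{1-\sigma_c}K\le x\le1$. Then*

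$$c\,(1-x)^{1/p}+(1-c)\Big(1-\frac xp\Big)\le c\kappa . \tag{2}$$

**Remark 1.** Suppose an action has learned weight $p$ but is played with probability $x$. The two terms on the left of (2) will be its losses on the nonlinear and linear parts of the objective. The second term is negative when $x>p$. Equality holds at $p=x=1/K$.

### 3.2 Linearizing along a path

Given $c\in[0,1]$ and $\mathbf p\in\mathcal P$, define the *mixed policy* $\mathbf x\in\mathcal P$ and the *path* $\mathbf y(s)$, $s\in(0,1]$, by

$$x_a=\sigma_cp_a+\frac{1-\sigma_c}{|\mathcal V_i|},\qquad y_a(s)=\big(1-(1-x_a)s^{-p_a}\big)^+\qquad(a\in\mathcal V_i). \tag{3}$$

The path is nondecreasing and ends at $\mathbf y(1)=\mathbf x$. The *score* of action $a$ is

$$\gamma_a=\int_{c\kappa}^1\mathbb E_{R\sim\mathbf y(s)}\,\psi_f(a,R)\,ds,\qquad
\psi_f(a,R)=\begin{cases}f(a\mid R),&a\notin R,\\ f(a\mid\mathcal V\setminus\{a\}),&a\in R.\end{cases} \tag{4}$$

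**Theorem 2** (Proof in Appendix C). *Let $f$ be an objective with $f(a)\le M$ for all $a$. For every $c\in[0,1]$, $\mathbf p\in\mathcal P$ and $O\subseteq\mathcal V$,*

$$\alpha_cf(O)-F(\mathbf x)\le\sum_{a\in O}\gamma_a-\sum_{a\in\mathcal V}p_a\gamma_a+NM\,\big(c(f)-c\big)^+ . \tag{5}$$

**Remark 2.** The last term vanishes when $f$ has curvature at most $c$. The remaining terms on the right form a sum of linear regrets, one for each agent. The last term quantifies the cost of underestimating the curvature, and it will let the agents learn $c$ as they play.

### 3.3 Constructing an unbiased score

Draw $s$ uniformly from $(c\kappa,1]$, and then draw $R\sim\mathbf y(s)$. The interval has length $\alpha_c$, so

$$\widehat\gamma_a=\alpha_c\,\psi_f(a,R)\in[0,M] \tag{6}$$

has expectation $\gamma_a$. The owner of $a$ computes it with one local query.

## 4 Methodology

### 4.1 Multi-Agent Online Uniformly Mixed Ascent

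Estimator (6) requires the policies of all agents. We divide time into blocks of $B\ge D$ rounds and keep the policy fixed within each block. The policy for the next block is broadcast during the current one, so everyone knows it exactly when it takes effect. The price is a feedback delay of one block. To absorb this delay, each agent runs one learner on the odd blocks and another on the even blocks. The learner is the exponential-weights procedure described in Appendix D, whose first output is uniform.

---

**Algorithm 1: MA-OUMA, as run by agent $i$**

**Input:** $T$, $K$, a bound $M$ on singleton values, and an integer $B\ge\max\{D,1\}$.

**Initialize:** Set $m=\lceil T/B\rceil$ and $I_k=\{(k-1)B+1,\dots,\min\{kB,T\}\}$. Create learners $\mathcal L_i^0,\mathcal L_i^1$ on $\mathcal V_i$, each with horizon $\lceil m/2\rceil$. Let $\mathbf p_1$ be uniform for every agent, and set $\hat c_1=\bar c_i=0$.

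For $k=1,\dots,m$:

1. Compute $\mathbf x_k$ and $\mathbf y_k(\cdot)$ from $(\hat c_k,\mathbf p_k)$ by (3).
2. If $k<m$, let $\mathbf p_{k+1,i}$ be the current output of $\mathcal L_i^{(k+1)\bmod2}$, and create the record $(\mathbf p_{k+1,i},\bar c_i)$.
3. In each round $t\in I_k$:
   - *(Play)* Sample $a_{t,i}$ from the restriction of $\mathbf x_k$ to $\mathcal V_i$.
   - *(Relay)* Send the neighbors every record of this block that is known and not yet sent.
   - *(Score)* With fresh randomness, compute $\widehat\gamma_{t,a}$ for all $a\in\mathcal V_i$ by (6), using $f_t$, $\hat c_k$ and $\mathbf y_k$.
   - *(Curvature)* For each $a\in\mathcal V_i$ with $f_t(a)>0$, set $\bar c_i\leftarrow\max\{\bar c_i,\ 1-f_t(a\mid\mathcal V\setminus\{a\})/f_t(a)\}$.
4. Give the reward vector $\big(\frac1{BM}\sum_{t\in I_k}\widehat\gamma_{t,a}\big)_{a\in\mathcal V_i}$ to $\mathcal L_i^{k\bmod2}$.
5. If $k<m$, assemble $\mathbf p_{k+1}$ from the $N$ records, and let $\hat c_{k+1}$ be the largest curvature value in them.

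---

#### 4.1.1 Regret Analysis for Algorithm 1

**Assumption 1.** *For all $t$, the objective $f_t$ has curvature at most $c$, and $f_t(a)\le M$ for every $a$.*

**Theorem 3** (Proof in Appendix D). *Under Assumption 1, with $\alpha=1-c(1-1/K)^K$, Algorithm 1 satisfies*

$$\mathbb E\,\mathbf{Reg}_\alpha(T)\le7M\sqrt{B\,N\,\big(N+\mathbb E\,C_T\big)\,T\,\ln\big(eK(T+1)\big)} \tag{7}$$

*for every comparator sequence. It makes at most three local queries per action per round. Over the whole run, it sends at most $(n+N)T/B$ real numbers in each direction of each link, in addition to record identifiers.*

**Remark 3.** For every $c>0$ we have $\alpha>1-\frac ce\ge\frac{1-e^{-c}}c$, so (7) also bounds the regret against both earlier benchmarks. With $K=2$ the ratio is $1-c/4$. At $c=\frac12$ this equals $0.875$, compared with $0.816$ and $0.787$. For large $K$, the gain over $1-\frac ce$ is asymptotic to $\frac c{2eK}$.

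**Remark 4.** With $B=D$, the network enters (7) through $\sqrt D=O\big(\sqrt{\log N}\,(1-\beta)^{-1/4}\big)$; see Appendix A.1. A larger $B$ trades regret for communication. The proof uses the network only to deliver the records within a block, so it also covers strongly connected directed graphs. It covers time-varying graphs as well if records are re-sent in every round and always reach all agents within $B$ rounds. In that case only the traffic bound changes.

### 4.2 Tightness of the Approximation Ratio

The next result applies even to a centralized learner that may query $f_t(S)$ for arbitrary $S$. A marginal query costs two such value queries, so the result covers all distributed algorithms in our model.

**Theorem 4** (Proof in Appendix E). *Let $K\ge2$, $c\in(0,1]$ and $0<\epsilon\le c\kappa$. Consider a randomized algorithm for $N$ agents with $K$ actions each that makes at most $q$ value queries per round. Suppose that*

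$$(q+1)T\le\frac\epsilon4\,e^{\epsilon^2N/8}.$$

*Then there is an objective $f$ satisfying Assumption 1 with $M=1$ for which the constant sequence $f_t=f$ and a constant comparator give*

$$\mathbb E\,\mathbf{Reg}_{\alpha_c+\epsilon}(T)\ge\frac\epsilon2NT .$$

**Remark 5.** Take $T$ to be a sufficiently large polynomial in $N$. Theorem 4 then shows that no algorithm with $\mathrm{poly}(n,T)$ queries has $(\alpha_c+\epsilon)$-regret at most $\mathrm{poly}(n)\,T^{1-\nu}$ for any fixed $\nu>0$. With Theorem 3, this identifies $1-c(1-1/K)^K$ as the exact threshold.

Our last result shows that this threshold cannot be reached by sharpening the guarantee of Sviridenko et al. (2017) for $g+\ell$.

**Theorem 5** (Proof in Appendix F). *Fix $0<\epsilon\le1/e$, and let every agent have two actions. Suppose an offline algorithm is given a nonnegative linear function $\ell$ and a value oracle for a monotone submodular function $g$. Suppose that it always returns a feasible set $S$ with*

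$$\mathbb E[g(S)+\ell(S)]\ge(1-1/e+\epsilon)\,g(O)+\ell(O)\quad\text{for all feasible }O .$$

*Then it makes $e^{\Omega(n)}$ queries in the worst case, where the implied constant depends on $\epsilon$.*

## 5 Conclusions and Future Work

We have determined the optimal approximation ratio for MA-OSM as a joint function of the curvature and the number of actions per agent. One projection-free algorithm attains it without knowing the curvature or the movement of the comparator. The same algorithm improves the dependence of the regret on the network and reduces communication.

Our lower bound concerns the ratio. We do not claim that the regret rate in (7) is optimal, and determining that rate at the threshold remains open. It would also be useful to know the threshold when agents observe only the utility of the played set.

## Appendix A: Additional Discussions

### A.1 Diameter and spectral gap

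Let $\mathbf W$ be a symmetric doubly stochastic matrix whose off-diagonal entries are supported on the edges of the graph. Let $\beta<1$ be the second largest magnitude of its eigenvalues. The Chebyshev argument of Chung et al. (1994) gives

$$D\le1+\frac{\log_2(2N)}{\sqrt{1-\beta}} .$$

Indeed, if $\beta=0$ then $\mathbf W=\mathbf 1\mathbf 1^\top/N$ and $D\le1$. Otherwise, let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$, and put $P(z)=\mathsf T_r(z/\beta)/\mathsf T_r(1/\beta)$. We have

$$\mathsf T_r(1/\beta)\ge\tfrac12\big(1+\sqrt{1-\beta}\big)^r\ge2^{r\sqrt{1-\beta}-1}.$$

For $r>\log_2(2N)/\sqrt{1-\beta}$, it follows that $\|P(\mathbf W)-\mathbf 1\mathbf 1^\top/N\|_2<1/N$. Every entry of $P(\mathbf W)$ is then positive, which forces $D\le r$.

### A.2 The offline problem

Run Algorithm 1 with $f_t=f$ and $M=\max_af(a)\le\mathrm{OPT}$, and return the set played in a uniformly random round. By (7) with $C_T=0$, its expected value is at least $(\alpha_c-\epsilon)\mathrm{OPT}$ after $T=\widetilde O(BN^2/\epsilon^2)$ rounds. Theorem 4 with $T=1$ is the matching offline lower bound. Hence $1-c(1-1/K)^K$ is also the offline threshold for partition matroids with unit capacities and parts of size at most $K$.

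## Appendix B: Proof of Theorem 1

The left side of (2) is nonincreasing in $x$. We may therefore assume that $x=\sigma p+(1-\sigma)/K$, where $\sigma=\sigma_c$. If $c=0$, then $x=p$ and both sides vanish. Assume $c>0$ from now on, so that $0<\sigma<1$.

Put $u=1/p\ge1$ and $A=1-(1-\sigma)/K$, and note that $\sigma<A<1$. Define $\varphi(u)=(A-\sigma/u)^u$. Then

$$(1-x)^{1/p}=\varphi(u),\qquad\varphi(K)=\kappa,\qquad\frac xp-1=\frac{(1-\sigma)(u-K)}K .$$

Thus (2) is equivalent to

$$c\big(\varphi(u)-\varphi(K)\big)\le\frac{(1-c)(1-\sigma)}K\,(u-K). \tag{8}$$

Let $h=\ln\varphi$ and $w=\sigma/(Au)$, so that $0<w<1/u\le1$. Differentiation gives

$$h'(u)=\ln A+\ln(1-w)+\frac w{1-w},\qquad h''(u)=-\frac{w^2}{u(1-w)^2}<0 .$$

Since $A-\sigma/K=1-1/K$, we have $K\varphi'(K)=\kappa\big(\ln\kappa+\sigma\frac K{K-1}\big)$. Definition (1) is therefore a rearrangement of

$$c\,\varphi'(K)=\frac{(1-c)(1-\sigma)}K .$$

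In particular $\varphi'(K)\ge0$, and (8) states that $\varphi$ lies below its tangent at $K$.

Because $h'$ is decreasing, the set $I=\{u\ge1:h'(u)\ge0\}$ is a closed interval containing $[1,K]$. On $I$, the bounds $\ln A\le0$ and $\ln(1-w)\le-w$ give $0\le h'\le w^2/(1-w)$. Also $w^2\le1/u$. Hence

$$(h')^2\le\frac{w^4}{(1-w)^2}\le\frac{w^2}{u(1-w)^2}=-h'' .$$

So $\varphi''=\varphi\cdot\big(h''+(h')^2\big)\le0$ on $I$, and $\varphi$ lies below the tangent there. To the right of $I$, the function $\varphi$ decreases while the tangent does not. This proves (8) for all $u\ge1$. ∎

## Appendix C: Proof of Theorem 2

Write $b=c\kappa$, $\alpha=1-b$ and $c'=c(f)$. Put

$$\ell_a=f(a\mid\mathcal V\setminus\{a\}),\qquad g(S)=f(S)-\sum_{a\in S}\ell_a .$$

The function $g$ is submodular with $g(\emptyset)=0$. It is monotone because $f(a\mid S)\ge\ell_a$ for $a\notin S$. Its multi-linear extension $G$ satisfies $F(\mathbf x)=G(\mathbf x)+\sum_ax_a\ell_a$. By the definition of curvature,

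$$\ell_a\ge(1-c')f(a),\qquad g(a)\le c'f(a). \tag{9}$$

Let $\mu_a(s)=\partial_aG(\mathbf y(s))$. This is the expectation of $g(a\mid R\setminus\{a\})$ over $R\sim\mathbf y(s)$. Hence

$$0\le\mu_a(s)\le g(a),\qquad\mathbb E_{R\sim\mathbf y(s)}\,g(a\mid R)=(1-y_a(s))\mu_a(s).$$

In both cases of (4) we have $\psi_f(a,R)=g(a\mid R)+\ell_a$. Therefore

$$\gamma_a=\int_b^1(1-y_a(s))\mu_a(s)\,ds+\alpha\ell_a . \tag{10}$$

Set $\Gamma=\int_b^1G(\mathbf y(s))\,ds$.

**Step 1: the score of the comparator.** For every $R$, monotonicity and submodularity give $g(O)\le g(R)+\sum_{a\in O}g(a\mid R)$. Take the expectation over $R\sim\mathbf y(s)$, integrate over $[b,1]$, and add $\alpha\sum_{a\in O}\ell_a$ to both sides. By (10),

$$\alpha f(O)\le\Gamma+\sum_{a\in O}\gamma_a . \tag{11}$$

**Step 2: the score of the policy.** Let $s_a=(1-x_a)^{1/p_a}$ if $p_a>0$, and let $s_a=0$ otherwise. For $s<s_a$ we have $y_a(s)=0$. For $s>s_a$ we have $1-y_a(s)=(1-x_a)s^{-p_a}$. Consequently, for $s\ne s_a$,

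$$p_a(1-y_a(s))=s\,y_a'(s)+p_a\mathbf 1\{s<s_a\}. \tag{12}$$

If $s_a=0$, then $y_a$ is constant. So each $y_a$ extends to a Lipschitz function on $[0,1]$, and we may integrate by parts:

$$\sum_a\int_b^1s\,y_a'(s)\mu_a(s)\,ds=\int_b^1s\,\frac d{ds}G(\mathbf y(s))\,ds=G(\mathbf x)-b\,G(\mathbf y(b))-\Gamma\le G(\mathbf x)-\Gamma .$$

Define $m_a=p_a(s_a-b)^+$ and $e_a=x_a-\alpha p_a$. Combining the last display with (10), (12) and $\mu_a\le g(a)$ yields

$$\sum_ap_a\gamma_a\le G(\mathbf x)-\Gamma+\sum_a\big(m_ag(a)+\alpha p_a\ell_a\big)=F(\mathbf x)-\Gamma+\sum_a\big(m_ag(a)-e_a\ell_a\big). \tag{13}$$

**Step 3: balancing the two parts for each action.** We claim that

$$e_a\ge0,\qquad c\,m_a\le(1-c)e_a,\qquad m_a+e_a\le x_a . \tag{14}$$

For the first claim, apply Theorem 1 with $p=1$ and $x=\sigma_c+(1-\sigma_c)/K$. It gives $\sigma_c+(1-\sigma_c)/K\ge\alpha$. Since $|\mathcal V_i|\le K$ and $p_a\le1$, it follows that

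$$x_a\ge\sigma_cp_a+\frac{1-\sigma_c}K\ge\alpha p_a .$$

The second claim follows from the first when $m_a=0$. Otherwise $p_a>0$ and $s_a>b$. Theorem 1 then gives $cs_a\le b+(1-c)(x_a/p_a-1)$, and so

$$c\,m_a=p_a(cs_a-cb)\le(1-c)(x_a-p_a+bp_a)=(1-c)e_a .$$

The third claim holds because $s_a\le1$ implies $m_a\le\alpha p_a$.

Now (9) and (14) give

$$\begin{aligned}
m_ag(a)-e_a\ell_a&\le f(a)\big[c'm_a-(1-c')e_a\big]\\
&=f(a)\big[c\,m_a-(1-c)e_a+(c'-c)(m_a+e_a)\big]\\
&\le M(c'-c)^+x_a .
\end{aligned}$$

Since $\sum_ax_a=N$, inequality (13) becomes

$$\Gamma\le F(\mathbf x)-\sum_ap_a\gamma_a+NM(c'-c)^+ .$$

Substituting this into (11) proves (5). ∎

## Appendix D: Proof of Theorem 3

We first include proofs of two standard facts. The rounding lemma goes back to Calinescu et al. (2011) and is also used by Zhang et al. (2025a).

**Lemma 1.** *Let $\mathbf x\in\mathcal P$, and let each agent $i$ independently draw $a_i$ from the restriction of $\mathbf x$ to $\mathcal V_i$. Then $\mathbb Ef(\{a_1,\dots,a_N\})\ge F(\mathbf x)$.*

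*Proof.* Let $R\sim\mathbf x$ and $R_i=R\cap\mathcal V_i$. For any fixed set $Z$ disjoint from $\mathcal V_i$, submodularity gives

$$\mathbb Ef(Z\cup R_i)\le f(Z)+\sum_{a\in\mathcal V_i}x_af(a\mid Z)=\mathbb Ef(Z\cup\{a_i\}).$$

The sets $R_i$ are independent. Replace them by the singletons $\{a_i\}$ one at a time. ∎

**The learner.** Put $L=\ln(eK(T+1))$ and $\theta=1/(T+1)$. Consider an action set $U$ with $|U|\le K$ and a horizon $h\le T$. Let $J=\lceil\log_2\sqrt h\rceil$ and $\eta_j=2^j\sqrt{8L/h}$ for $j=0,\dots,J$. Each distribution $q_1^j$ is uniform on $U$. After seeing the reward vector $r_k\in[0,1]^U$, the learner sets

$$\tilde q_{k+1}^j(a)\propto q_k^j(a)e^{\eta_jr_k(a)},\qquad q_{k+1}^j=(1-\theta)\tilde q_{k+1}^j+\frac\theta{|U|}\mathbf 1 .$$

Its output at step $k$ is $\pi_k=\sum_j\omega_k^jq_k^j$. Here $\omega_k$ is the probability vector with $\omega_k^j\propto\exp\big(\eta_0\sum_{l<k}\langle q_l^j,r_l\rangle\big)$.

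**Lemma 2.** *For every reward sequence and every sequence $o_1,\dots,o_h\in U$ with $S$ switches,*

$$\sum_{k=1}^h\big(r_k(o_k)-\langle\pi_k,r_k\rangle\big)\le2\sqrt{h(S+1)L}.$$

*Proof.* Fix $j$ and omit it from the notation. Hoeffding's lemma gives $\ln\sum_aq_k(a)e^{\eta r_k(a)}\le\eta\langle q_k,r_k\rangle+\eta^2/8$. Therefore

$$\eta\big(r_k(o_k)-\langle q_k,r_k\rangle\big)\le\ln\frac{\tilde q_{k+1}(o_k)}{q_k(o_k)}+\frac{\eta^2}8 .$$

The ratio $\tilde q_{k+1}(o_k)/q_{k+1}(o_{k+1})$ is at most $1+1/T$ if $o_{k+1}=o_k$, and at most $K(T+1)$ otherwise. The logarithmic terms thus sum to at most

$$\ln K+1+S\ln(K(T+1))\le(S+1)L .$$

So the regret of $q^j$ is at most $(S+1)L/\eta_j+\eta_jh/8$. For $j=\lceil\log_2\sqrt{S+1}\rceil\le J$, this is at most $\frac52\sqrt{h(S+1)L/8}$.

The same Hoeffding step, applied to $\omega_k$, bounds the regret of $\pi$ against $q^j$ by

$$\frac{\ln(J+1)}{\eta_0}+\frac{\eta_0h}8\le2\sqrt{hL/8}.$$

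The lemma follows because $\frac92/\sqrt8<2$. ∎

*Proof of Theorem 3.* A record travels one hop per round, so all records reach all agents within a block. The agents therefore hold the same pair $(\hat c_k,\mathbf p_k)$ throughout block $k$. Each record crosses each directed link at most once. The records of one block contain $n+N$ numbers in total, and they are sent in $m-1\le T/B$ blocks. This proves the communication bound. The query bound is immediate from Step 3 of the algorithm.

If $B>T$, the regret is at most $NMT$, which implies (7). Assume $B\le T$. Then $h:=\lceil m/2\rceil\le T/B$.

Complete each $O_t$ by adding a fixed default action for every agent that it omits. This does not decrease $f_t(O_t)$. Let $o_{t,i}$ be agent $i$'s action in the completed set, and let $S_i$ be the number of switches in $o_{1,i},\dots,o_{T,i}$. Each switch requires a change in the original comparator within $\mathcal V_i$, so $\sum_iS_i\le C_T$.

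**Reduction to linear regret.** Let $k(t)$ be the block containing $t$. By construction,

$$\hat c_k=\max\{c(f_t):t\in I_1\cup\dots\cup I_{k-2}\},$$

where an empty maximum is $0$. We use this formula to define $\hat c_{m+1}$ and $\hat c_{m+2}$ as well. Since $\hat c_k\le c$, we have $\alpha_{\hat c_k}\ge\alpha$.

Condition on the history before round $t$ and on $(f_t,O_t)$. Then $\mathbf p_{k(t)}$ and $\hat c_{k(t)}$ are fixed, the estimates (6) are unbiased, and Lemma 1 applies to $\mathcal A_t$. Apply Theorem 2 with parameter $\hat c_{k(t)}$, sum over $t$, and take expectations:

$$\mathbb E\,\mathbf{Reg}_\alpha(T)\le\mathbb E\sum_{i=1}^NZ_i+NM\,\mathbb E\sum_{t=1}^T\big(c(f_t)-\hat c_{k(t)}\big)^+, \tag{15}$$

where

$$Z_i=\sum_{t=1}^T\Big(\widehat\gamma_{t,o_{t,i}}-\sum_{a\in\mathcal V_i}p_{k(t),a}\,\widehat\gamma_{t,a}\Big).$$

**Cost of learning the curvature.** For $t\in I_k$ we have $c(f_t)\le\hat c_{k+2}$, and the sequence $\hat c_k$ is nondecreasing. On every run, therefore,

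$$\sum_{t=1}^T\big(c(f_t)-\hat c_{k(t)}\big)^+\le B\sum_{k=1}^m(\hat c_{k+2}-\hat c_k)\le2B\le2\sqrt{BT}. \tag{16}$$

**Linear regret.** In $Z_i$, replace $o_{t,i}$ by its value in the first round of the same block. This affects only blocks that contain a switch, hence at most $\min\{T,BS_i\}\le\sqrt{BTS_i}$ rounds. Each affected round changes $Z_i$ by at most $M$.

The modified sum equals $BM$ times the total regret of $\mathcal L_i^0$ and $\mathcal L_i^1$. Indeed, $\mathbf p_{k,i}$ is the output of $\mathcal L_i^{k\bmod2}$ after it has received the rewards of all earlier blocks of the same parity. Each learner faces at most $h$ reward vectors with entries in $[0,1]$, and a comparator with at most $S_i$ switches. Padding with zero rewards if needed, Lemma 2 gives, on every run,

$$Z_i\le M\sqrt{BTS_i}+4BM\sqrt{(T/B)(S_i+1)L}\le5M\sqrt{BT(S_i+1)L}. \tag{17}$$

By the Cauchy–Schwarz inequality, $\sum_i\sqrt{S_i+1}\le\sqrt{N(N+C_T)}$. Substitute (16) and (17) into (15), and apply Jensen's inequality:

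$$\mathbb E\,\mathbf{Reg}_\alpha(T)\le5M\sqrt{BTLN(N+\mathbb E\,C_T)}+2MN\sqrt{BT}.$$

Since $L\ge1$, this is at most the right side of (7). ∎

## Appendix E: Proof of Theorem 4

We use a hidden-set construction in the style of Mirrokni et al. (2008) and Vondrák (2013). We give it explicitly because the curvature bound requires control of every marginal value.

**Lemma 3.** *Let $k\ge2$ and $0<\delta<\frac12$. Let $U$ consist of $N$ disjoint groups of size $k$, and put*

$$\bar g(S)=N\Big(1-\big(1-\tfrac{|S|}{kN}\big)^k\Big).$$

*For each set $O$ containing exactly one element of every group, there is a monotone submodular function $g_O:2^U\to[0,N]$ with $g_O(\emptyset)=0$ such that:*

*(a) all marginal values of $g_O$ lie in $[0,1]$;*

*(b) $g_O(O)\ge(1-\delta)N$;*

*(c) for each fixed $S$ and uniformly random $O$, we have $\Pr[g_O(S)\ne\bar g(S)]\le e^{-2\delta^2N}$.*

*Proof.* For $(u,v)\in[0,1]^2$, put $w=(u+(k-1)v)/k$ and $\tilde v=v-\delta/(k-1)$. Define

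$$H(u,v)=\begin{cases}w^k,&u+\delta\ge w,\\(u+\delta)\,\tilde v^{\,k-1},&u+\delta<w.\end{cases}$$

We have $(k-1)\tilde v=kw-(u+\delta)$. Hence $\tilde v=w$ on the dividing line, and $\tilde v>w>0$ in the second region. The gradients in the two regions are

$$\big(w^{k-1},\ (k-1)w^{k-1}\big)\qquad\text{and}\qquad\big(\tilde v^{\,k-1},\ (k-1)(u+\delta)\tilde v^{\,k-2}\big).$$

The values and the gradients agree on the dividing line, so $H$ is continuously differentiable. Within each region, both partial derivatives are nonnegative and nondecreasing in each argument. An axis-parallel segment crosses the dividing line at most once, so these properties hold on the whole square. At $(1,1)$ we have $H=1$ and $\nabla H=(1,k-1)$. Thus $0\le H\le1$, $0\le\partial_uH\le1$ and $0\le\partial_vH\le k-1$.

Set

$$g_O(S)=N\Big(1-H\Big(1-\frac{|S\cap O|}N,\ 1-\frac{|S\setminus O|}{(k-1)N}\Big)\Big).$$

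Each marginal value is $N$ times an integral, either of $\partial_uH$ over a segment of length $1/N$ or of $\partial_vH$ over a segment of length $1/((k-1)N)$. So it lies in $[0,1]$, and it does not increase as $S$ grows. This proves monotonicity, submodularity and (a).

The set $S=O$ corresponds to $(u,v)=(0,1)$. This point lies in the second region because $\delta<\frac12\le\frac{k-1}k$. There $H\le\delta$, which proves (b).

For a general $S$ we have $w=1-|S|/(kN)$. Hence $g_O(S)=\bar g(S)$ whenever $|S\cap O|\le|S|/k+\delta N$. For random $O$, the variable $|S\cap O|$ is a sum of $N$ independent indicators and has mean $|S|/k$. Hoeffding's inequality proves (c). ∎

*Proof of Theorem 4.* Apply Lemma 3 with $k=K$ and $\delta=\epsilon/4$, taking the groups to be the action sets. Define

$$f_O(S)=c\,g_O(S)+(1-c)|S|,\qquad\bar f(S)=c\,\bar g(S)+(1-c)|S| .$$

All marginal values of $f_O$ lie in $[1-c,1]$, so $f_O$ satisfies Assumption 1 with $M=1$. Also $f_O(O)\ge(1-\delta)N$. Every feasible $S$ has $|S|\le N$, and therefore $f_O(S)\le N$ and $\bar f(S)\le\alpha_cN$.

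Fix the random seed of the algorithm and run it on $\bar f$. It queries or plays at most $(q+1)T$ sets, none of which depends on $O$. By (c), the functions $f_O$ and $\bar f$ agree on all these sets, except with probability at most

$$(q+1)Te^{-2\delta^2N}\le\epsilon/4$$

over a uniformly random $O$. When they agree, the run on $f_O$ is identical to the run on $\bar f$ and earns at most $\alpha_cNT$.

Averaging over the seed and over $O$, we find a set $O$ for which the expected total utility is at most $(\alpha_c+\epsilon/4)NT$. Use this $O$ as the comparator in every round. Since $\alpha_c+\epsilon\le1$, the expected regret is at least

$$NT\big[(\alpha_c+\epsilon)(1-\epsilon/4)-\alpha_c-\epsilon/4\big]\ge\frac\epsilon2NT .$$

This proves the theorem. ∎

## Appendix F: Proof of Theorem 5

Choose $k\ge2$ with $\kappa_k\ge1/e-\epsilon/4$, and apply Lemma 3 with $\delta=\epsilon/4$. In this proof $N$ denotes the number of groups. Create one agent for each $u\in U$, with two actions $u$ and $u'$. Thus $n=2kN$.

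Put $\lambda=(1-1/k)^{k-1}$. Define $g(S)=g_O(S\cap U)$, and let $\ell$ be the linear function with $\ell(u)=0$ and $\ell(u')=\lambda$. The feasible set $O^+=O\cup\{u':u\in U\setminus O\}$ satisfies

$$g(O^+)\ge(1-\delta)N,\qquad\ell(O^+)=\lambda(k-1)N .$$

The assumed guarantee therefore requires expected value at least

$$\big(1-1/e+3\epsilon/4\big)N+\lambda(k-1)N . \tag{18}$$

Now let $S$ be feasible and put $z=|S\cap U|/(kN)$. Then

$$\bar g(S\cap U)+\ell(S)\le N\big[1-(1-z)^k+k\lambda(1-z)\big].$$

The right side is concave in $z$, and its derivative vanishes at $z=1/k$. So it is at most

$$(1-\kappa_k)N+\lambda(k-1)N\le\big(1-1/e+\epsilon/4\big)N+\lambda(k-1)N . \tag{19}$$

Every feasible set has $g+\ell\le(k+1)N$. Suppose the algorithm makes at most $q$ queries. By the coupling in Appendix E, its expected value over a random $O$ exceeds (19) by at most $(q+1)e^{-2\delta^2N}(k+1)N$. To reach (18), it needs

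$$q+1\ge\frac\epsilon{2(k+1)}\,e^{\epsilon^2N/8}.$$

Since $k$ depends only on $\epsilon$, this is $e^{\Omega(n)}$. ∎
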